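\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\begin{document}

\title{Single-coordinate Metropolis simulations at finite step size:
a dimension-free Brownian limit for smooth convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, at long times, the equilibrium dynamics of a single-coordinate
Metropolis simulation with steps of finite size is a Brownian dynamics with a
Green--Kubo mobility matrix. The potential is convex or nearly so, with
curvature bounded above and below along each coordinate. The step densities are
sub-Gaussian and bounded below near zero. The error does not depend on the
number of coordinates, and no locality or homogeneity is assumed. For general
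potentials the result holds for each observable, on average over a
coarse-graining scale, with a logarithmic error. For harmonic networks the
mobility is constant, the error is $O(t^{-\alpha})$ in operator norm, and the
relaxation time follows to leading order. The mobility then lies between two
single-oscillator quantities. Their numerical values show that, for Gaussian
steps and slowly relaxing harmonic networks, tuning every acceptance ratio to
$0.44$ gives a relaxation time within $1\%$ of the minimum.
\end{abstract}

\section{Introduction}

A Metropolis simulation of a molecule, a solid or a statistical model is
commonly run one coordinate at a time, with steps as large as the local thermal
amplitude allows. Two habits accompany this practice. Each step is tuned as if
the coordinate were an isolated oscillator. The slow evolution of the whole
system is pictured as a Brownian dynamics, although the steps are not small and
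about half of them are rejected.

Bouzida, Kumar and Swendsen \cite{BKS} used the simple harmonic oscillator (SHO)
to tune simulations of biomolecules, which are inhomogeneous and anisotropic.
Talbot, Tarjus and Viot (TTV) \cite{TTV} computed the acceptance ratio and mean
squared displacement of the SHO in every dimension and estimated its relaxation
time. The kink in their estimate was later interpreted as a localization
transition \cite{CMST}. In statistics, the one-dimensional optimum $0.44$ of the
acceptance ratio \cite{GRG} is routinely imposed on each coordinate of a
correlated model \cite{RR}. The relaxation of a large system is, however,
governed by collective modes, about which one oscillator says nothing directly.

Brownian limits are known when the displacement of each coordinate tends to
zero, either by choice \cite{GM,Kik} or because many coordinates move together
\cite{RGG,NR}. At finite step size, spectral gaps of Metropolis, heat-bath and
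Brownian dynamics have been bounded or compared up to multiplicative factors
\cite{QJW,ALZ,SZ,AP}. Such bounds do not identify the slow dynamics. For systems
with translation invariance and finite-range interactions, one expects a
mobility of Green--Kubo form \cite{Spohn}. Results of this kind have been proved
by the non-gradient method \cite{Var} and by quantitative homogenization
\cite{GGM,FGW,GY}. Both rest on dividing physical space into similar boxes,
which cannot be done for a general potential.

Here we derive the Brownian limit at finite step size without any spatial
structure. Theorem~\ref{th:gen} covers anharmonic potentials.
Theorem~\ref{th:harm} gives a stronger conclusion for all harmonic networks, and
Theorem~\ref{th:opt} relates their optimum step to that of the SHO.

In place of boxes we tether the system by weak springs to a noisy copy of
itself. This is Eldan's stochastic localization \cite{Eld}, along which
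Dirichlet forms are known to be monotone \cite{CE}. The use of a monotone energy
to control correctors is taken from homogenization theory \cite{AKM,GGM}. The
additional ingredient is that the tether can be removed again at a cost
independent of the dimension (Lemma~\ref{lem:glue}).

\section{One oscillator}

We set the inverse temperature to one. Trial displacements have an even density
$q$ such that, for some $\kappa\ge1$,
\begin{equation}\label{Hq}
q\ge 1/\kappa\ \text{ on }[-1/\kappa,1/\kappa],\qquad
\int e^{h^2/\kappa}q(h)\,dh\le\kappa .
\end{equation}
Uniform and Gaussian steps of any given width qualify.

For the potential $z^2/2$, let $-H_q$ be the Metropolis generator. Its
relaxation time $\tau_1$ is finite by Lemma~\ref{lem:basic} below. For centered
$f$, put $\|f\|_{-1}^2=\langle f,H_q^{-1}f\rangle$, with the equilibrium scalar
product. There are two natural definitions of the mobility of the oscillator,
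\begin{equation}\label{mpm}
m_+(q)=\langle z,H_qz\rangle=\int h^2\,\Phi(-|h|/2)\,q(h)\,dh,\qquad
m_-(q)=\|z\|_{-1}^{-2},
\end{equation}
where $\Phi$ is the normal distribution function. The first is half the mean
squared displacement, since a step $h$ is accepted with mean probability
$2\Phi(-|h|/2)$ \cite{TTV}. The second is the inverse of the integrated
correlation time of the position.

The nonlinear part of the drift, $r=H_qz-m_+z$, is orthogonal to $1$ and $z$.
Substituting $z=(H_qz-r)/m_+$ gives, for real $\ell$ and any $R$ orthogonal to
$1$ and $z$,
\begin{equation}\label{split}
\|\ell z+R\|_{-1}^2=\ell^2/m_++\|R-\ell r/m_+\|_{-1}^2 .
\end{equation}
In particular,
\begin{equation}\label{eta}
\eta:=1/m_--1/m_+=\|r\|_{-1}^2/m_+^2\ge0 .
\end{equation}

\section{$N$ coordinates}

\subsection{Dirichlet form and friction}

Let $\pi\propto e^{-V}$ be a probability density on $\mathbb{R}^N$, with $V$
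smooth and
\begin{equation}\label{HV}
1/\kappa\le\partial_i^2V\le\kappa\quad(1\le i\le N),\qquad\nabla^2V\ge-1 .
\end{equation}
Each coordinate may first be measured in its own unit. Collective modes can be
arbitrarily soft. Coordinate $i$ attempts, at unit rate, a step with a density
$q_i$ satisfying \eqref{Hq}, so that time is counted in sweeps. Throughout,
\emph{the positive constants $c,C,\theta_0,\alpha,\beta$ depend only on
$\kappa$}.

A move $a=(i,x,h)$ leads from $x$ to $x'=x+he_i$, and we write
$\Delta F=F(x')-F(x)$. The generator $-H$ is defined on $L^2(\pi)$ by
\[
\cE(F)=\langle F,HF\rangle=\int(\Delta F)^2d\omega,\qquad
d\omega=\tfrac12\,q_i(h)\min(\pi(x),\pi(x'))\,dx\,dh,
\]
where the integral includes the sum over $i$. The associated bilinear form is
$\cE(F,G)$. The symbol $\|\cdot\|$ denotes the root mean square, with the
Euclidean or Hilbert--Schmidt norm for vector or matrix fields.

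For a vector field $J$, let $\nabla^*J=J\cdot\nabla V-\operatorname{div}J$.
Brownian dynamics with a symmetric mobility matrix $M(x)$ has the generator
$-L_M$, where $L_M=\nabla^*M\nabla$. We use two standard facts \cite{BGL}. If
$\nabla^2V\ge\gamma>0$, then $\Var F\le\gamma^{-1}\|\nabla F\|^2$ (Poincar\'e
inequality). If $V$ is convex and $M$ is constant, then
$\|M^{1/2}\nabla^2U\,M^{1/2}\|\le\|L_MU\|$ (Bochner inequality). Hence, when
$\nabla^2V\ge\gamma>0$, every centered $F$ can be written as
\begin{equation}\label{poisson}
F=\nabla^*\nabla U,\qquad\|\nabla U\|\le\gamma^{-1/2}\|F\|,\qquad
\|\nabla^2U\|\le\|F\| .
\end{equation}

The friction matrix is defined by a Green--Kubo integral of the force
correlations, as in Kirkwood's formula \cite{Kir}, but along the Monte Carlo
trajectory:
\begin{equation}\label{GK}
\Gamma_{ij}=\int_0^\infty\langle\partial_iV,e^{-tH}\partial_jV\rangle\,dt .
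\end{equation}
The following estimates are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Assume \eqref{Hq} and \eqref{HV}.
\begin{itemize}
\item[(a)] $\cE(F)\le C\|\nabla F\|^2$ and
$\int|h|(\Delta F)^2d\omega\le C\cE(F)$.
\item[(b)] $|\langle\nabla^*J,F\rangle|\le C(\|J\|+\|\nabla J\|)\,\cE(F)^{1/2}$.
\item[(c)] If $\nabla^2V\ge\gamma$ with $0<\gamma\le1$, then
$\Var F\le C\gamma^{-1}\cE(F)$ and $c\le\Gamma\le C$.
\end{itemize}
\end{lemma}

\subsection{The tethered system}

Suppose that $\nabla^2V\ge-1/T$, where $T=\infty$ is allowed. Let $x$ have law
$\pi$, and let $B$ be an independent standard Brownian motion in
$\mathbb{R}^N$. Put $w_\theta=x+B_{1/\theta}$, and let $\cF_\theta$ be generated
by the $w_{\theta'}$ with $\theta'\le\theta$. Given $\cF_\theta$, the law of $x$
is the Boltzmann distribution of
\[
V_\theta(x)=V(x)+\tfrac\theta2|x-w_\theta|^2 .
\]
We only use stiffnesses $2/T\le\theta\le1$. Then $\nabla^2V_\theta\ge\theta/2$,
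and Lemma~\ref{lem:basic} applies to $V_\theta$ with $\kappa+1$ in place of
$\kappa$. We write $H_\theta$, $\nabla_\theta^*$ and $\Gamma_\theta$ for the
objects built from $V_\theta$. They depend on $w_\theta$.

A \emph{$\theta$-function} is a square integrable function $\Psi$ of $x$ and
$\cF_\theta$. It is also a $\mu$-function for every $\mu\ge\theta$. Functions of
$x$ alone correspond to $\theta=0$. Let $\cE_\theta(\Psi)$ be the expectation of
the Dirichlet form of $H_\theta$, evaluated on $\Psi$ with $\cF_\theta$ frozen.
The integral of a minimum is at most the minimum of the integrals, so for a
$\theta$-function
\begin{equation}\label{mono}
\cE_\mu(\Psi)\le\cE_\theta(\Psi)\qquad(\mu\ge\theta).
\end{equation}

Define the mean gradient and the affine part of $\Psi$ by
\[
p_\theta(\Psi)=\E[\Psi\nabla V_\theta\mid\cF_\theta],\qquad
A_\theta\Psi=\E[\Psi\mid\cF_\theta]
+p_\theta(\Psi)\cdot(x-\E[x\mid\cF_\theta]).
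\]
For smooth $\Psi$ one has $p_\theta(\Psi)=\E[\nabla\Psi\mid\cF_\theta]$. The
Brownian bridge identity $\E[\nabla V_\mu\mid x,\cF_\theta]=\nabla V_\theta$
shows that $(p_\mu(\Psi))_{\mu\ge\theta}$ is a martingale. It also gives the
first of the relations
\begin{equation}\label{tower}
\E[\Psi\nabla^*_\theta J]=\E[\Psi\nabla_\mu^*J],\qquad
\|p_\mu(\Psi)\|^2\le C\cE_\mu(\Psi),
\end{equation}
for $\theta$-functions $\Psi$ and $J$. The second is Lemma~\ref{lem:basic}(b)
for constant fields.

For an $\cF_\theta$-measurable vector $K$, let
$g_\theta^K=H_\theta^{-1}(K\cdot\nabla V_\theta)$, with conditional mean zero.
By definition,
\begin{equation}\label{cell}
\cE_\theta(g_\theta^K,\Psi)=\E[K\cdot p_\theta(\Psi)],\qquad
p_\theta(g_\theta^K)=\Gamma_\theta K .
\end{equation}

A function is nearly affine when its mean gradient changes little between two
well separated stiffnesses.

\begin{lemma}\label{lem:two}
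Let $\Psi$ be a $\theta$-function, $\chi=\Psi-A_\theta\Psi$ and
$\theta<\mu\le1$. Then $\cE_\theta(\chi)\le C\cE_\theta(\Psi)$ and
\[
\sqrt\theta\,\|\chi\|\le C\|p_\mu(\Psi)-p_\theta(\Psi)\|
+C\sqrt{\theta/\mu}\;\cE_\theta(\Psi)^{1/2}.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:basic}(a) and \eqref{tower}. By
\eqref{poisson}, $\chi=\nabla_\theta^*J$ with $\|J\|\le C\theta^{-1/2}\|\chi\|$
and $\|\nabla J\|\le\|\chi\|$. Put $K=\E[J\mid\cF_\mu]$. The Poincar\'e
inequality gives $\|J-K\|\le C\mu^{-1/2}\|\chi\|$. By \eqref{tower},
\[
\|\chi\|^2=\E[K\cdot(p_\mu(\Psi)-p_\theta(\Psi))]+\E[\chi\nabla_\mu^*(J-K)] .
\]
Bound the first term by Cauchy--Schwarz, and the second by
Lemma~\ref{lem:basic}(b) and \eqref{mono}.
\end{proof}

\subsection{Removing the tether}

Let $\Psi$ depend only on $x$ and $w=w_\theta$, and put
$\widehat\Psi=\E[\Psi\mid x]$. If $\gamma_x$ is the Gaussian density of $w$
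given $x$, then
\begin{equation}\label{rho}
\cE_\theta(\Psi)=\int d\omega\int(\Delta\Psi)^2\rho_a\,dw,\qquad
\rho_a=\frac{\min(\pi(x)\gamma_x,\pi(x')\gamma_{x'})}{\min(\pi(x),\pi(x'))}.
\end{equation}
The function $\rho_a$ lies between $\gamma_x$ and $\gamma_{x'}$, and
$\rho_a(w)e^{\theta|w|^2/2}$ is log-concave. Its integral $|\rho_a|$ satisfies
\begin{equation}\label{mass}
1\ge|\rho_a|\ge\int\min(\gamma_x,\gamma_{x'})\,dw=2\Phi(-\sqrt\theta\,|h|/2).
\end{equation}
The right-hand side is the dimension-independent acceptance probability of TTV,
applied to the tether. Let $P$ average a function of $(a,w)$ over $w$, with the
weight $\rho_a/|\rho_a|$. It is an orthogonal projection for the norm
$\|\cdot\|_\rho$ of $L^2(\rho_a\,dw\,d\omega)$.

\begin{lemma}\label{lem:glue}
For $\theta\le\theta_0$, and for $F$ a function of $x$,
\begin{gather}
0\le\cE(F)-\cE_\theta(F)\le C\sqrt\theta\,\cE(F),\label{g1}\\
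\|P\Delta(\Psi-\widehat\Psi)\|_\rho\le C\sqrt\theta\,\|\Psi-\widehat\Psi\|,
\label{g2}\\
\cE(\widehat\Psi)^{1/2}\le(1+C\sqrt\theta)\,\cE_\theta(\Psi)^{1/2}
+C\sqrt\theta\,\|\Psi-\widehat\Psi\| .\label{g3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{mass}, $1-|\rho_a|\le\sqrt\theta|h|$, so Lemma~\ref{lem:basic}(a)
gives \eqref{g1}.

Put $\Psi_0=\Psi-\widehat\Psi$ and
$s_i(x)=\E[\,\E[\Psi_0\mid x,w_i]^2\mid x]$. The coordinates $w_i$ are
independent given $x$, whence $\sum_is_i(x)\le\E[\Psi_0^2\mid x]$. The function
$\rho_a/\gamma_x-1$ depends on $w$ only through $w_i$, and its modulus is at
most $|\gamma_{x'}/\gamma_x-1|$. Since $\int\Psi_0(x,w)\gamma_x\,dw=0$,
Cauchy--Schwarz gives
\[
\Big(\int\Psi_0(x,w)\rho_a\,dw\Big)^2\le(e^{\theta h^2}-1)\,s_i(x).
\]
The same bound holds at $x'$. Moreover $|\rho_a|\ge ce^{-\theta h^2}$.
Therefore
\[
\|P\Delta\Psi_0\|_\rho^2\le C\sum_i\E[s_i]
\int e^{\theta h^2}(e^{\theta h^2}-1)\,q_i(h)\,dh\le C\theta\|\Psi_0\|^2
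\]
for $\theta\le1/(4\kappa)$, which is \eqref{g2}. Finally,
$\Delta\widehat\Psi=P\Delta\Psi-P\Delta\Psi_0$. Together with \eqref{g1} and
\eqref{g2}, this proves \eqref{g3} when $\theta_0$ is small enough.
\end{proof}

We shall also need a familiar consequence of the Poincar\'e inequality
(compare \cite{KP}).

\begin{lemma}\label{lem:cor}
Let $Y$ have a density $\rho$ with $\rho(y)e^{\mu|y|^2/2}$ log-concave. Let
$Y'-Y$ be an independent isotropic Gaussian vector with variance at least
$1/\mu$ per coordinate. If $\E(F_1(Y)-F_2(Y'))^2=\epsilon$, then
$\Var F_2(Y')\le2\epsilon$ and $\Var F_1(Y)\le6\epsilon$.
\end{lemma}

\begin{proof}
Let $G(Y)=\E[F_2\mid Y]$. Differentiation of the Gaussian kernel and Bessel's
inequality give $|\nabla G|^2\le\mu\Var(F_2\mid Y)$. Hence
$\Var G\le\E\Var(F_2\mid Y)\le\epsilon$, which proves the first claim. The
second follows from the triangle inequality, as $(1+\sqrt2)^2<6$.
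\end{proof}

\section{Dynamic behavior}

It suffices to compare the resolvents $R=(1+tH)^{-1}$ and $R'=(1+tL_M)^{-1}$.
Indeed $e^{-tH}=\psi(R)$, where $\psi(s)=e^{1-1/s}$ extends from $(0,1]$ to a
smooth function of compact support. Writing
$\psi(s)=\int\tilde\psi(k)e^{iks}dk$, one has
\begin{equation}\label{duh}
e^{-tH}-e^{-tL_M}=i\int dk\,\tilde\psi(k)\int_0^kdl\;
e^{i(k-l)R'}(R-R')\,e^{ilR},
\end{equation}
with $\int|k\tilde\psi(k)|\,dk<\infty$.

\subsection{Anharmonic potentials}

The mobility at $x$ is obtained by tethering the system near $x$ and inverting
the friction measured there:
\[
M_\theta(x)=\E[\Gamma_\theta^{-1}\mid x],\qquad c\le M_\theta\le C .
\]

\begin{theorem}\label{th:gen}
Assume \eqref{Hq}, \eqref{HV} and $\nabla^2V\ge-1/T$, with $8\le T<\infty$. Let
$\theta=T^{-s}$. For every $t\ge T$ and every $f\in L^2(\pi)$,
\[
\int_{1/3}^{2/3}\big\|e^{-tH}f-e^{-tL_{M_\theta}}f\big\|\,ds
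\le C(\log T)^{-1/5}\,\|f\| .
\]
\end{theorem}

For convex $V$ one may take $T=t$. The hypothesis also permits several wells
separated by barriers of any height, provided that the barriers are wide.

\begin{proof}
We may assume that $T$ is large and $\|f\|=1$. Put $\lambda=1/t$ and
$u=\sqrt\lambda(\lambda+H)^{-1}f$, so that $\cE(u)\le1$ and
$\|Hu\|\le\sqrt\lambda$.

\emph{Step 1: choice of scales.} The current of $u$ is the vector field
\[
j_i(x)=\tfrac12\int h\,\Delta u\,\min(1,\pi(x')/\pi(x))\,q_i(h)\,dh .
\]
Cauchy--Schwarz gives $\|j\|\le C$. Thus $v_\theta=p_\theta(u)$ and
$j_\theta=\E[j\mid\cF_\theta]$ are martingales of norm at most $C$, and they
depend only on $w_\theta$. Let $n=\lfloor\sqrt{\log T}\rfloor$ and
$\mu=n^n\theta$. For large $T$ we have $\mu\le T^{-1/4}\le\theta_0$ and
$\mu^{1/4}\le n^{-1/2}$. Set
\[
\varepsilon=\|v_\mu-v_\theta\|+\|j_\mu-j_\theta\|+n^{-1/2}.
\]
The sum $\|v_\mu-v_\theta\|^2+\|j_\mu-j_\theta\|^2$ is the increment of the
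bounded increasing function $\|v_\theta\|^2+\|j_\theta\|^2$ over an interval of
length $n\log n$ in $\log\theta$. Consequently
\begin{equation}\label{avg}
\int_{1/3}^{2/3}\varepsilon^2\,ds\le C\,\frac{n\log n}{\log T}+\frac Cn
\le C(\log T)^{-2/5}.
\end{equation}
We shall show that $\|(R-R')f\|\le C\varepsilon$ for each $s$.

\emph{Step 2: $v_\theta$ is nearly a gradient.} Let
$U=\E[A_\theta u\mid x]$. By Lemma~\ref{lem:two},
$\sqrt\theta\|A_\theta u-u\|\le C\varepsilon$. Differentiation of the Gaussian
integral gives
\[
\nabla U=\widehat v_\theta+\theta\,\E[(A_\theta u-u)(w_\theta-x)\mid x].
\]
By Bessel's inequality, the last term has norm at most
$\sqrt\theta\|A_\theta u-u\|$. Lemma~\ref{lem:cor}, applied to
$(w_\mu,w_\theta)$ given $x$, yields
$\|v_\theta-\widehat v_\theta\|^2\le2\|v_\mu-v_\theta\|^2$. Hence
\begin{equation}\label{step2}
\sqrt\theta\,\|U-u\|+\|\nabla U-v_\theta\|\le C\varepsilon .
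\end{equation}

\emph{Step 3: $u$ nearly solves the tethered problem.} Let
$K=\Gamma_\theta^{-1}v_\theta$. We claim that
\begin{equation}\label{step3}
\cE_\theta(u-g_\theta^K)^{1/2}\le C\varepsilon .
\end{equation}
By \eqref{cell}, $u-g_\theta^K$ has zero mean gradient and is
$\cE_\theta$-orthogonal to $g_\theta^K$. It is therefore enough to prove
$|\cE_\theta(u,\Psi)|\le C\varepsilon$ for every $\theta$-function $\Psi$ with
$p_\theta(\Psi)=0$ and $\cE_\theta(\Psi)\le1$.

The $n$ increments of the martingale $p_{n^k\theta}(\Psi)$, $0\le k\le n$, have
squared norms of sum at most $C$. For some $\nu=n^k\theta<\mu$, the increment
from $\nu$ to $n\nu$ thus has norm at most $Cn^{-1/2}$. By Lemma~\ref{lem:two},
$\chi=\Psi-A_\nu\Psi$ satisfies
\begin{equation}\label{chi}
\sqrt\nu\,\|\chi\|\le Cn^{-1/2},\qquad\cE_\nu(\chi)\le C .
\end{equation}
The form $\cE_\theta-\cE_\nu$ is nonnegative by \eqref{mono}, and its value at
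$u$ is at most $C\sqrt\nu$ by \eqref{g1}. So
\begin{equation}\label{three}
\cE_\theta(u,\Psi)=\cE_\nu(u,\chi)+\cE_\nu(u,A_\nu\Psi)+O(\nu^{1/4}).
\end{equation}

In the first term, replace $\chi$ by $\E[\chi\mid x,w_\nu]$. This changes
neither the term nor the validity of \eqref{chi}, because $x$ and $\cF_\nu$ are
independent given $w_\nu$. Since $\Delta u=P\Delta u$, \eqref{g2} gives
$|\cE_\nu(u,\chi-\widehat\chi)|\le C\sqrt\nu\|\chi\|$. By \eqref{g1} and
\eqref{g3},
\[
|\cE_\nu(u,\widehat\chi)|\le|\langle Hu,\widehat\chi\rangle|
+C\sqrt\nu\,\cE(\widehat\chi)^{1/2}\le\sqrt\lambda\,\|\chi\|+C\sqrt\nu .
\]
As $\lambda\le\nu$, the first term of \eqref{three} is $O(n^{-1/2})$.

With $\bar p=\E[p_\nu(\Psi)\mid w_\nu]$, the second term equals
$\int d\omega\,h\,\Delta u\int\bar p_i\,\rho_a\,dw$, where $\rho_a$ is taken at
stiffness $\nu$. As in Lemma~\ref{lem:glue},
\[
\Big(\int\bar p_i(\rho_a-\gamma_x)\,dw\Big)^2
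\le(e^{\nu h^2}-1)\,\E[\bar p_i^2\mid x].
\]
Replacing $\rho_a$ by $\gamma_x$ therefore costs at most
$C\sqrt\nu\|\bar p\|\le C\sqrt\nu$. What remains is
\[
\E[p_\nu(\Psi)\cdot j]=\E[p_\nu(\Psi)\cdot(j_\nu-j_\theta)],
\]
where we used $\E[p_\nu(\Psi)\mid\cF_\theta]=0$. Its modulus is at most
$C\|j_\mu-j_\theta\|$. This proves \eqref{step3}.

\emph{Step 4: comparison of the equations.} Let $G$ and $\nabla G$ be in
$L^2(\pi)$. Using in turn \eqref{step2}, \eqref{cell}, \eqref{step3} and
\eqref{g1}, we obtain
\[
\E[\nabla G\cdot M_\theta\nabla U]\simeq\E[\nabla G\cdot K]
=\cE_\theta(g_\theta^K,G)\simeq\cE_\theta(u,G)\simeq\cE(u,G),
\]
where each $\simeq$ stands for an error of at most $C\varepsilon\|\nabla G\|$.
The last expression is $\langle\sqrt\lambda f-\lambda u,G\rangle$. Subtract the
equation for $u'=\sqrt\lambda(\lambda+L_{M_\theta})^{-1}f$ and take $G=U-u'$:
\[
\lambda\|G\|^2+c\|\nabla G\|^2\le\lambda\|U-u\|\,\|G\|
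+C\varepsilon\|\nabla G\| .
\]
With \eqref{step2} and $\lambda\le\theta$, this gives
$\|(R-R')f\|=\sqrt\lambda\|u-u'\|\le C\varepsilon$. The theorem follows from
\eqref{avg} and \eqref{duh}, since $e^{ilR}f$ does not depend on $s$.
\end{proof}

\subsection{Harmonic networks}

Now let $V=\frac12x\cdot Qx$, with $Q$ any positive definite matrix. We choose
the units so that $Q_{ii}=1$. No auxiliary scale is needed in the statement.

\begin{theorem}\label{th:harm}
Let the step densities satisfy \eqref{Hq}, and let $M=\Gamma^{-1}$ with $\Gamma$
given by \eqref{GK}. For every $N$, $Q$ and $t>0$,
\[
\big\|e^{-tH}-e^{-tL_M}\big\|_{L^2(\pi)\to L^2(\pi)}\le Ct^{-\alpha}.
\]
The relaxation time $\tau$, that is, the inverse spectral gap of $H$, satisfies
\[
|\tau/\tau_M-1|\le C\tau_M^{-\alpha},\qquad\tau_M=1/\lambda_{\min}(MQ).
\]
\end{theorem}

The limit is the Ornstein--Uhlenbeck process $dX=-MQX\,dt+\sqrt{2M}\,dB$.

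\begin{proof}
A change of $w_\theta$ merely translates the tethered system. Thus
$\Gamma_\theta$ is deterministic, and $\Gamma_0=\Gamma$. Fix a unit vector $J$
and set
\[
g_\theta=g_\theta^J,\quad\chi_\theta=g_\theta-A_\theta g_\theta,\quad
d(\theta)=J\cdot(\Gamma_\theta-\Gamma)J,\quad
b(\theta)=\theta\|\chi_\theta\|^2 .
\]
Both $d$ and $b$ are bounded, by Lemmas~\ref{lem:basic} and~\ref{lem:two}. For
$0\le\theta<\mu$, the martingale property and \eqref{cell} give
$\cE_\mu(g_\mu,g_\theta)=J\cdot\Gamma_\theta J$. Hence, by \eqref{mono},
\begin{equation}\label{delta}
\cE_\mu(g_\mu-g_\theta)\le\delta:=d(\mu)-d(\theta).
\end{equation}
In particular $0\le\Gamma_\mu-\Gamma_\theta\le C$, so that
$|(\Gamma_\mu-\Gamma_\theta)J|^2\le C\delta$ and
$\cE_\mu(\chi_\mu-\chi_\theta)\le C\delta$. In Steps 1 to 3 we take
$\mu=4\theta\le\theta_0$.

\emph{Step 1: a recursion for $b$.} By Lemma~\ref{lem:basic}(c),
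\[
\E\Var(\chi_\theta\mid\cF_\mu)\le2\|\chi_\mu\|^2+C\delta/\mu .
\]
Given $\cF_\theta$, the vector $\bar x=\E[x\mid\cF_\mu]$ is Gaussian with
covariance at most $1/\theta$, and $x-\bar x$ is independent of it. So
$\E[\chi_\theta\mid\cF_\mu]$ is a centered function of $\bar x$, whose gradient
is $p_\mu(\chi_\theta)=p_\mu(\chi_\theta-\chi_\mu)$. By the Poincar\'e
inequality and \eqref{tower}, its mean square is at most $C\delta/\theta$.
Adding the two contributions, we find
\begin{equation}\label{rec1}
b(\theta)\le\tfrac12b(\mu)+C\delta .
\end{equation}

\emph{Step 2: a bound for $d$.} Let $G=(\Gamma_\mu J)\cdot x+\widehat\chi_\mu$.
In the representation \eqref{rho} at stiffness $\mu$,
\[
\cE_\mu(g_\mu-G)=\|(1-P)\Delta g_\mu\|_\rho^2
+\|P\Delta(\chi_\mu-\widehat\chi_\mu)\|_\rho^2 .
\]
The second term is at most $Cb(\mu)$, by \eqref{g2}. For the first, apply
Lemma~\ref{lem:cor} to each move $a$. Take $Y=w_\mu$ with density
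$\rho_a/|\rho_a|$, $Y'=w_\theta$, $F_1=\Delta g_\mu$ and $F_2=\Delta g_\theta$.
The added noise has variance $3/\mu$. Integration against $|\rho_a|\,d\omega$
and \eqref{delta} bound this term by $6\delta$. In particular
$\cE_\mu(G)\le C$. On the other hand,
\[
J\cdot\Gamma J\ge2\langle J\cdot\nabla V,G\rangle-\cE(G)
\ge2\cE_\mu(g_\mu,G)-\cE_\mu(G)-C\sqrt\mu
\]
by \eqref{tower}, \eqref{cell} and \eqref{g1}. Subtracting from
$J\cdot\Gamma_\mu J=\cE_\mu(g_\mu)$ gives
\begin{equation}\label{rec2}
d(\mu)\le C(\delta+b(\mu)+\sqrt\mu).
\end{equation}

\emph{Step 3: iteration.} Let $C_1\ge1$ serve as the constant in both
\eqref{rec1} and \eqref{rec2}, and put $Z=(C_1+1)d+b$. By \eqref{rec1},
\[
Z(\theta)\le(C_1+1)d(\mu)+\tfrac12b(\mu)-\delta .
\]
By \eqref{rec2}, $\delta\ge\delta/4\ge d(\mu)/(4C_1)-b(\mu)/4-\sqrt\mu/4$. Hence
$Z(\theta)\le(1-c)Z(4\theta)+\sqrt\theta$. Since $Z$ is bounded and $J$ is
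arbitrary, there is a $\beta\in(0,1/2]$ such that
\begin{equation}\label{decay}
0\le\Gamma_\theta-\Gamma\le C\theta^\beta,\qquad b(\theta)\le C\theta^\beta .
\end{equation}

\emph{Step 4: general observables.} Let $\|f\|=1$, $\lambda=1/t$ and
$\theta=\sqrt\lambda$. We may assume $\theta\le\theta_0$. Put
$U=\sqrt\lambda(\lambda+L_M)^{-1}f$, and let $J$ now denote the field
$M\nabla U$. Then $\|J\|\le C$ and $\|\nabla^*J\|\le\theta$, and the Bochner
inequality gives $\|\nabla J\|\le C\theta$. The mean $K=\E[J\mid\cF_\theta]$
therefore satisfies $\|J-K\|\le C\sqrt\theta$. With $S=\E[J\cdot\Gamma J]$,
\eqref{decay} yields
\[
\cE_\theta(g_\theta^K)=\E[K\cdot\Gamma_\theta K]=S+O(\theta^\beta).
\]
Since $\sqrt\lambda f=\lambda U+\nabla^*J$, the variational formula for $R$
reads
\begin{equation}\label{var}
\langle f,(R-R')f\rangle
=\sup_G\big\{2\langle\nabla^*J,G\rangle-\cE(G)-\lambda\|G-U\|^2\big\}-S .
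\end{equation}

By \eqref{tower}, \eqref{cell}, \eqref{mono} and Lemma~\ref{lem:basic}(b),
\[
\langle\nabla^*J,G\rangle=\cE_\theta(g_\theta^K,G)+\E[G\nabla_\theta^*(J-K)]
\le(S+C\theta^\beta)^{1/2}\,\cE(G)^{1/2}.
\]
So \eqref{var} is at most $C\theta^\beta$.

For the lower bound, let
$\chi=g_\theta^K-(\Gamma K)\cdot(x-\E[x\mid\cF_\theta])$. The bounds
\eqref{decay} hold for each value of $w_\theta$, whence
$\theta\|\chi\|^2\le C\theta^\beta$. The gradient in $x$ of
$U+\chi-g_\theta^K$ is $\Gamma(J-K)$, so $\cE_\theta(U+\chi)\le S+C\theta^\beta$.
By \eqref{g3}, the trial function $G=U+\widehat\chi$ has
$\cE(G)\le S+C\theta^{\beta/2}$. Moreover
\[
\langle\nabla^*J,G\rangle\ge S-\theta\|\chi\|\ge S-C\sqrt\theta,\qquad
\lambda\|G-U\|^2\le C\theta .
\]
So \eqref{var} is at least $-C\theta^{\beta/2}$.

As $R-R'$ is self-adjoint, its norm is at most $Ct^{-\alpha}$ with
$\alpha=\beta/4$, and \eqref{duh} gives the first claim. On centered functions,
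$R$ and $R'$ have the norms $\tau/(\tau+t)$ and $\tau_M/(\tau_M+t)$.
Lemma~\ref{lem:basic}(c) gives $\tau\le C\tau_M$. Taking $t=\tau_M$ proves the
second claim.
\end{proof}

\section{Optimum step}

We keep the harmonic network with $Q_{ii}=1$. Let $\tau_0=1/\lambda_{\min}(Q)$,
which is the relaxation time of the heat-bath algorithm \cite{Amit}.

\begin{theorem}\label{th:opt}
Let the step densities satisfy \eqref{Hq} for some $\kappa$. Then, for every
$N$ and $Q$,
\[
\operatorname{diag}\big(m_-(q_i)\big)\le M\le
\operatorname{diag}\big(m_+(q_i)\big),\qquad
\tau\ge\frac{\tau_0}{\max_im_+(q_i)} .
\]
If all the $q_i$ are equal to $q$, then
\begin{equation}\label{sand}
0\le\tau-\frac{\tau_0}{m_+}\le\big(\sqrt{\eta\,\tau_0}+\sqrt{2\tau_1}\big)^2 .
\end{equation}
\end{theorem}

\begin{proof}
With the other coordinates fixed, $z_i=\partial_iV$ is the position of the
oscillator of Section~2. Cauchy--Schwarz, first for each oscillator and then
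over $i$, gives
\[
\langle J\cdot\nabla V,G\rangle^2\le\cE(G)\sum_iJ_i^2/m_-(q_i).
\]
Thus $\Gamma\le\operatorname{diag}(1/m_-(q_i))$. A linear function $G=v\cdot x$
has $\cE(G)=\sum_im_+(q_i)v_i^2$ and
$\langle J\cdot\nabla V,G\rangle=J\cdot v$. Optimizing over $v$ gives
$\Gamma\ge\operatorname{diag}(1/m_+(q_i))$. Taking for $v$ the softest mode of
$Q$ gives the lower bound on $\tau$.

Let $f$ be centered with $\|f\|=1$, and write
$f=\sum_i(z_i\partial_iU-\partial_i^2U)$ as in \eqref{poisson}. Expand the
$i$th term in Hermite polynomials of $z_i$, with the other coordinates fixed.
It equals $\ell_iz_i+R_i$, where $\ell_i$ is the conditional mean of
$\partial_iU$ and $R_i$ collects the degrees $k\ge2$. Since $k^2\le2k(k-1)$, we
have $\|R_i\|^2\le2\|\partial_i^2U\|^2$. Hence $\sum_i\|\ell_i\|^2\le\tau_0$ and
$\sum_i\|R_i\|^2\le2$. The same Cauchy--Schwarz argument gives
\[
\langle f,H^{-1}f\rangle\le\sum_i\E\|\ell_iz_i+R_i\|_{-1}^2 .
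\]
Now \eqref{split}, \eqref{eta} and Minkowski's inequality yield \eqref{sand}.
\end{proof}

The independence of dimension found by TTV carries over to \eqref{sand}. Let the
particles move in $D$ dimensions, with the diagonal $D\times D$ blocks of $Q$
equal to the identity. Let each attempt, at rate $D$, a step along a uniformly
random direction $e$ with a signed length of density $q$. The proof applies with
$\sum_i$ replaced by $D\sum_i\E_e$, because $D\,\E_e(e\cdot v)^2=|v|^2$ and
$D\,\E_e(e\cdot Ae)^2\le\operatorname{tr}A^2$ for symmetric $A$.

For Gaussian steps of standard deviation $\sigma$, the acceptance ratio of each
coordinate is $(2/\pi)\arctan(2/\sigma)$, whatever the network. It equals
$0.442$ at $\sigma=2.4$. Appendix~\ref{app:num} reduces the constants to an
elementary function and one explicit integral. Their numerical values give
\[
\tau\ge2.687\,\tau_0\quad\text{for all }\sigma_1,\dots,\sigma_N,
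\]
whereas
\[
\tau\le2.711\,\tau_0+O(\sqrt{\tau_0})\quad
\text{for }\sigma_1=\dots=\sigma_N=2.4,
\]
with an absolute constant in the remainder. Once $\tau_0$ exceeds an absolute
threshold, no choice of the $N$ Gaussian widths improves on the
single-oscillator rule by as much as $1\%$.

\section{Conclusion}

Small steps are not needed for a Metropolis simulation to behave as a Brownian
dynamics. For the smooth and nearly convex potentials considered here, long
times suffice, uniformly in the size and connectivity of the system. The
rejections are absorbed in a mobility matrix. For harmonic networks this matrix
is controlled by a single oscillator, which justifies using the SHO to tune
inhomogeneous harmonic systems.

The results concern equilibrium correlations and relaxation times, not
relaxation from arbitrary initial states. Hard cores and rugged potentials are
not covered. We have not optimized the exponents, and for anharmonic potentials
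we have not obtained an estimate in operator norm.

\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

First let $N=1$, with the minimum of $V$ at $0$, and put $l=1/(2\kappa)$. On
$[-l,l]$ the density $\pi$ varies by a bounded factor, and all moves are
proposed with density at least $1/\kappa$. After subtracting a constant from
$F$, we thus have $\int_{-l}^lF^2\pi\le C\cE(F)$.

For $x\ge l$, let $\bar F(x)$ be the average of $F$ over $(x-l,x)$. Moves from
$x$ into this interval are always accepted, so
$\int_l^\infty(F-\bar F)^2\pi\le C\cE(F)$. Since
$\pi(y+s)\le e^{-s^2/2\kappa}\pi(y)$ for $y,s\ge0$, Jensen's inequality gives
$\int_l^\infty\bar F^2\pi\le(1-c)\int_0^\infty F^2\pi$. The triangle inequality
then yields $\int_l^\infty F^2\pi\le C\cE(F)$. The other half-line is treated in
the same way, so $\Var F\le C\cE(F)$.

For general $N$, let $\E_i$ and $\Var_i$ refer to $x_i$ with the other
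coordinates fixed. The one-dimensional bound gives
\begin{equation}\label{site}
\sum_i\E\Var_iF\le C\cE(F).
\end{equation}
Conversely, $(\Delta F)^2\le2(F(x)-\E_iF)^2+2(F(x')-\E_iF)^2$ implies
\[
\int(1+|h|)(\Delta F)^2d\omega\le C\sum_i\E\Var_iF\le C\|\nabla F\|^2 .
\]
With \eqref{site}, this proves (a).

The $i$th term $J_i\partial_iV-\partial_iJ_i$ of $\nabla^*J$ has $\E_i$-mean
zero. By integration by parts, its mean square is
$\E[J_i^2\partial_i^2V]+\|\partial_iJ_i\|^2$. Cauchy--Schwarz and \eqref{site}
prove (b).

For centered $F$, \eqref{poisson} and (b) give
$\|F\|^2\le C\gamma^{-1/2}\|F\|\,\cE(F)^{1/2}$, which is the first part of (c).
For constant $J$, $J\cdot\Gamma J=\sup_F\langle\nabla^*J,F\rangle^2/\cE(F)$. This
is at most $C|J|^2$ by (b), and the choice $F=J\cdot x$ shows that it is at
least $c|J|^2$.

\section{Gaussian steps}\label{app:num}

For a Gaussian $q$, integration of \eqref{mpm} in polar coordinates gives
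\[
m_+=\frac{\sigma^2}{\pi}\Big(\arctan\frac2\sigma-\frac{2\sigma}{4+\sigma^2}\Big).
\]
Its maximum is $0.37210$, near $\sigma=2.43$. Its value at $\sigma=2.4$ is
$0.37207$.

Let $\varphi$ be the standard normal density. For odd $F$,
\begin{multline*}
\langle F,H_qF\rangle=\int_0^\infty\!\!\int_0^\infty\min(\varphi(z),\varphi(y))
\big[q(z-y)(F(z)-F(y))^2\\
+q(z+y)(F(z)+F(y))^2\big]\,dy\,dz .
\end{multline*}
Since $q(z-y)\ge q(z+y)$, this is at least $\E[kF^2]$, where $k$ is even and
\[
k(z)=2\int_0^\infty q(z+y)\min(1,\varphi(y)/\varphi(z))\,dy\qquad(z>0).
\]
The function $r$ is odd and $H_q$ preserves parity. Hence
$\|r\|_{-1}^2\le\E[r^2/k]$.

With $s=\sigma/\sqrt{1+\sigma^2}$ and $s'=(2-s^2)/s$, Gaussian integration
gives, for $z>0$,
\begin{align*}
r(z)&=\frac{\sigma s^2}{\sqrt{2\pi}}\big(1-e^{-2z^2/\sigma^2}\big)
+\frac{s^3}{\sigma}\,z\,e^{s^2z^2/2}\big[\Phi(-sz)+\Phi(-s'z)\big]-m_+z,\\
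k(z)&=2\Phi(2z/\sigma)-2\Phi(z/\sigma)
+\frac{2s}{\sigma}\,e^{s^2z^2/2}\,\Phi(-s'z).
\end{align*}
At $\sigma=2.4$, numerical quadrature gives $\E[r^2/k]=3.17\times10^{-3}$. By
\eqref{eta}, $\eta<0.023$ and $1/m_-<2.711$. The proofs of the three theorems do
not use these numerical values.

\begin{thebibliography}{99}
\bibitem{BKS} D. Bouzida, S. Kumar and R. H. Swendsen, Phys. Rev. A 45 (1992)
8894.
\bibitem{TTV} J. Talbot, G. Tarjus and P. Viot, Optimum Monte Carlo simulations:
some exact results, arXiv:cond-mat/0302366.
\bibitem{CMST} A. D. Chepelianskii, S. N. Majumdar, H. Schawe and E. Trizac,
Metropolis Monte Carlo sampling: convergence, localization transition and
optimality, arXiv:2207.10488.
\bibitem{GRG} A. Gelman, G. O. Roberts and W. R. Gilks, Efficient Metropolis
jumping rules, in Bayesian Statistics 5 (Oxford University Press, 1996).
\bibitem{RR} G. O. Roberts and J. S. Rosenthal, J. Comput. Graph. Stat. 18
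(2009) 349.
\bibitem{GM} S. B. Gelfand and S. K. Mitter, J. Optim. Theory Appl. 68 (1991)
483.
\bibitem{Kik} K. Kikuchi, M. Yoshida, T. Maekawa and H. Watanabe, Chem. Phys.
Lett. 185 (1991) 335.
\bibitem{RGG} G. O. Roberts, A. Gelman and W. R. Gilks, Ann. Appl. Probab. 7
(1997) 110.
\bibitem{NR} P. Neal and G. O. Roberts, Optimal scaling for partially updating
MCMC algorithms, arXiv:math/0607054.
\bibitem{QJW} Q. Qin, N. Ju and G. Wang, Spectral gap bounds for reversible
hybrid Gibbs chains, Ann. Statist. (2025).
\bibitem{ALZ} F. Ascolani, H. Lavenant and G. Zanella, Entropy contraction of
the Gibbs sampler under log-concavity, arXiv:2410.00858.
\bibitem{SZ} C. Secchi and G. Zanella, Spectral gap of Metropolis-within-Gibbs
under log-concavity, arXiv:2509.26175.
\bibitem{AP} C. Andrieu and S. Power, A direct approach to transferring
Poincar\'e inequalities from diffusions to Markov chains, arXiv:2612.42881.
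\bibitem{Spohn} H. Spohn, J. Stat. Phys. 71 (1993) 1081.
\bibitem{Var} S. R. S. Varadhan, Nonlinear diffusion limit for a system with
nearest neighbor interactions II, Pitman Res. Notes Math. 283 (1993) 75.
\bibitem{GGM} A. Giunti, C. Gu and J.-C. Mourrat, Quantitative homogenization of
interacting particle systems, arXiv:2011.06366.
\bibitem{FGW} T. Funaki, C. Gu and H. Wang, Quantitative homogenization and
hydrodynamic limit of non-gradient exclusion process, arXiv:2404.12234.
\bibitem{GY} C. Gu and L. Yang, Relaxation to equilibrium of conservative
dynamics II: non-gradient exclusion processes, arXiv:2509.20797.
\bibitem{Eld} R. Eldan, Geom. Funct. Anal. 23 (2013) 532.
\bibitem{CE} Y. Chen and R. Eldan, Localization schemes: a framework for proving
mixing bounds for Markov chains, arXiv:2203.04163.
\bibitem{AKM} S. Armstrong, T. Kuusi and J.-C. Mourrat, Quantitative Stochastic
Homogenization and Large-Scale Regularity (Springer, 2019).
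\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, Analysis and Geometry of Markov
Diffusion Operators (Springer, 2014).
\bibitem{Kir} J. G. Kirkwood, J. Chem. Phys. 14 (1946) 180.
\bibitem{KP} B. Klartag and E. Putterman, Spectral monotonicity under Gaussian
convolution, arXiv:2107.09496.
\bibitem{Amit} Y. Amit, Ann. Statist. 24 (1996) 122.
\end{thebibliography}

\end{document}
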